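\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pr}[1]{\noindent{\bf #1:} }{\hfill Q.E.D.\bigskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{{\cal B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf The smooth thinning operators\\ and their discrete stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a thinning any map of the bounded laws on $\Z_+=\{0,1,\ldots\}$ that commutes with convolution and does not increase the largest value. We determine all thinnings that depend smoothly ($C^1$) on the law. Apart from the constant one, they are given by the real holomorphic self-maps of a slit plane, subject to two boundary conditions, acting on the zeros of the generating function. Their existence is deduced from Hikita's proof of the Stanley--Stembridge conjecture. We find which smooth thinnings extend continuously to all laws on $\Z_+$, classify the continuous one-parameter semigroups of these, and compute all the corresponding stable laws. Only the identity and the constant map extend, continuously and additively, to all laws on $\Z$. On a smaller class of two-sided laws, a related operation turns the discrete Cauchy family into a scale family.
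\end{abstract}

\section{Introduction and summary}

Papadatos \cite{Pa} studied the discrete Cauchy, or Cauchy--Cacoullos, family ${\cal CC}$. Its probability mass functions and characteristic functions (ch.f.'s) are
\begin{equation}\label{cc}
f_\lambda(k)=\frac{\tanh(\lambda\pi)}{\pi}\,\frac{\lambda}{\lambda^2+k^2},\qquad
\phi_\lambda(t)=\frac{\cosh(\lambda(t-\pi))}{\cosh(\lambda\pi)},
\end{equation}
for $k\in\Z$ and $0\le t\le 2\pi$. He asked whether the discrete stability of Steutel and van Harn \cite{SvH} has a meaning for such laws. The difficulty is to find a substitute for multiplication by a constant. In \cite{SvH} this is binomial thinning, which sends a probability generating function (p.g.f.) $G(z)$ to $G(1-\alpha+\alpha z)$. It is useful because it is {\it additive},
\begin{equation}\label{add}
T(\mu*\mu')=T\mu*T\mu',
\end{equation}
and because it keeps a law on $\{0,\ldots,n\}$ inside that set. Two questions arise:
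\begin{itemize}
\item[(A)] Which other operations have these two properties?
\item[(B)] Which stable laws do they produce, and can they be applied to two-sided laws such as (\ref{cc})?
\end{itemize}

We answer (A) for operations that depend smoothly on the law. Put $B_p(z)=1-p+pz$. The p.g.f.\ of a law $\mu$ on $\{0,\ldots,n\}$ factors uniquely as
\begin{equation}\label{fac}
G_\mu=B_{p_1}\cdots B_{p_n},\qquad p_i\in\Omega\cup\{0,1\},\qquad
\Omega=\C\setminus\big((-\infty,0]\cup[1,\infty)\big),
\end{equation}
because it has no positive zeros. We call the $p_i$ the {\it parameters} of $\mu$; in general they are not real. Binomial thinning replaces $p_i$ by $\alpha p_i$. We show that one may replace $p_i$ by $h(p_i)$ for {\it every} holomorphic $h:\Omega\to\Omega$ that is real on $(0,1)$: no negative probability ever appears (Theorem \ref{t1}). Subject to conditions at $0$ and $1$, these are all the non-constant smooth solutions (Theorem \ref{t2}). For instance, the rule Bernoulli$(p)\mapsto$ Bernoulli$(\sqrt p)$ has a smooth additive extension to all bounded laws, and the rule Bernoulli$(p)\mapsto$ Bernoulli$(p^2)$ has none.

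Regarding (B), Theorem \ref{t3} identifies the operators that extend continuously to all laws on $\Z_+$. Their one-parameter semigroups correspond to the probability measures on $[0,1]$ (Theorem \ref{t4}), and Theorem \ref{t5} lists the stable laws of each semigroup. The theory of \cite{SvH} is the case of the point mass at $0$. No nontrivial smooth thinning extends continuously and additively to all laws on $\Z$ (Corollary \ref{c1}). Section \ref{s5} gives an elementary substitute on the laws with positive convex ch.f. Under it ${\cal CC}$ is a scale family, and the limit law found in \cite[Theorem 6]{Pa} plays the part of the normal law.

The closest earlier result is due to Sandomirskiy and Tamuz \cite{ST}. Without any regularity assumption, they proved that the additive maps of finitely supported integer-valued laws that preserve the support exactly are the exponential tilts. Our operators may fill gaps in the support, and this is what makes their class infinite-dimensional. We borrow from \cite{ST} the idea of working with all real polynomials that have no positive zeros. Van Harn, Steutel and Vervaat \cite{HSV} replaced binomial thinning by branching processes. Those operators are linear in the law and, except for binomial thinning, enlarge the range. Other definitions of discrete stability are in \cite{SK}. Real-valued additive maps are studied in \cite{FMT}, \cite{Ma}, \cite{MPST} and \cite{RS}.

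Theorem \ref{t1} appears to be new. Related results concern fractional powers of the zeros of a polynomial \cite{ESW} and the removal of a pair of zeros \cite{BDPW}. Its proof relies on a deep theorem of Hikita \cite{Hi} and on an identity of Stanley \cite{St}. The other tools are classical.

\section{Polynomials with nonnegative coefficients}

The substitution $y=p/(1-p)$ maps $\Omega$ onto $\Sigma=\C\setminus(-\infty,0]$, and $B_p(z)=(1+yz)/(1+y)$. In this variable the basic result reads as follows.

\begin{theo}\label{t1}
Let $f:\Sigma\to\Sigma$ be holomorphic and real on $(0,\infty)$, and let $y_1,\ldots,y_n\in\Sigma$. If $\prod_i(1+y_iz)$ has nonnegative coefficients, then so has $\prod_i(1+f(y_i)z)$.
\end{theo}

The hypothesis says that the elementary symmetric functions $e_1,\ldots,e_n$ of the $y_i$ are nonnegative. For a finite graph $\Gamma$, let
\[
X_\Gamma(y_1,\ldots,y_n)=\sum_c\prod_{v}y_{c(v)},
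\]
where $c$ runs over the colourings of the vertices by $1,\ldots,n$ in which adjacent vertices get different colours. A {\it unit interval graph} has as vertices finitely many closed intervals of length one, repetitions allowed, two of them being adjacent when they meet. We use the following result, conjectured by Stanley and Stembridge \cite{SS}.

\medskip
\noindent{\bf Hikita's theorem} \cite{Hi}. {\it For a unit interval graph $\Gamma$, the function $X_\Gamma$ is a polynomial in $e_1,\ldots,e_n$ with nonnegative coefficients.}

\begin{lem}\label{l1}
Let $a_1,\ldots,a_d>0$ and
\begin{equation}\label{cf}
g(y)=1/\big(1+a_1y/(1+a_2y/(1+\cdots/(1+a_dy)))\big).
\end{equation}
If $\prod_i(1+y_iz)$ has nonnegative coefficients, then so has $\prod_i(1+y_ig(y_i)^2z)$.
\end{lem}

\begin{pr}{Proof}
To a path with vertex weights $a_v$ attach the polynomial $\sum_S\prod_{v\in S}(a_vy)$, where $S$ runs over the sets of pairwise non-adjacent vertices. Let $I_j$ be the polynomial of the path $j,\ldots,d$, with $I_{d+1}=I_{d+2}=1$. Then $I_j=I_{j+1}+a_jyI_{j+2}$, and hence $g=I_2/I_1$.

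Now take the path $-d,\ldots,d$ with $a_{-v}=a_v$ and $a_0=z$. Its polynomial is $J=I_1^2+zyI_2^2$. Expanding $\prod_iJ(y_i)$ amounts to choosing one set $S_i$ for each colour $i$. Group the terms according to the numbers $m_v=\#\{i:v\in S_i\}$. As in \cite{St}, this gives
\[
\prod_{i=1}^nJ(y_i)=\sum_{m}X_{\Gamma_m}(y_1,\ldots,y_n)\prod_{v=-d}^d\frac{a_v^{m_v}}{m_v!},
\]
where $\Gamma_m$ is the unit interval graph made of $m_v$ copies of $[v,v+1]$ for each $v$. By Hikita's theorem every $X_{\Gamma_m}(y_1,\ldots,y_n)$ is nonnegative. Thus $\prod_iJ(y_i)$ has nonnegative coefficients in $z$. Its constant term, $\prod_iI_1(y_i)^2$, is at least $1$ because of the term $m=0$. Dividing by the constant term gives the result.
\end{pr}

\begin{pr}{Proof of Theorem \ref{t1}}
The two functions $\arg y\pm\arg f(y)$ are bounded and harmonic in the upper half-plane. They tend to $0$ on $(0,\infty)$ and have nonnegative lower limits on $(-\infty,0)$. By the maximum principle, $|\arg f(y)|\le\arg y$ there.

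Therefore $g(y)=\sqrt{f(y)}/\sqrt y$, with principal roots, is positive on $(0,\infty)$ and has $\Im g\le0$ in the upper half-plane. Such a function is a Stieltjes function \cite[Chapter 7]{SSV}:
\[
g(y)=b+\int_{[0,\infty)}\frac{\tau(du)}{y+u},\qquad b\ge0,\quad \tau\ge0,\quad \int\frac{\tau(du)}{1+u}<\infty.
\]
It follows that $g$ is a pointwise limit on $\Sigma$ of finite sums $\sum_jc_j/(1+x_jy)$ with $c_j,x_j>0$. By Stieltjes' continued fraction expansion \cite{Wa}, each such sum is a positive multiple of a function (\ref{cf}). The multiple can be absorbed into $z$, so Lemma \ref{l1} applies to each sum. Since $f(y)=yg(y)^2$, the theorem follows on passing to the limit.
\end{pr}

\section{The family of smooth thinnings}

Let $\B_n$ be the simplex of laws on $\{0,\ldots,n\}$, and let $\B=\bigcup_{n\ge0}\B_n$. The interior $\B_n^\circ$ consists of the laws with $n+1$ positive probabilities; all their parameters lie in $\Omega$.

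\begin{defi}\label{d1}\rm
A {\it thinning} is a map $T:\B\to\B$ that satisfies (\ref{add}) and has $T\B_n\subset\B_n$ for all $n$. It is {\it smooth} if it is continuous on each $\B_n$ and continuously differentiable on each $\B_n^\circ$.
\end{defi}

Let ${\cal H}$ consist of the function $h\equiv0$ and of all holomorphic $h:\Omega\to\Omega$ that are real on $(0,1)$, satisfy $h(0+)=0$, and have a limit $h(1-)$. We set $h(0)=0$ and $h(1)=h(1-)$.

\begin{theo}\label{t2}
For every $h\in{\cal H}$ the formula
\begin{equation}\label{Th}
G_{T_h\mu}=B_{h(p_1)}\cdots B_{h(p_n)},
\end{equation}
with $p_i$ as in {\rm(\ref{fac})}, defines a smooth thinning $T_h$. Every smooth thinning equals $T_h$ for exactly one $h\in{\cal H}$.
\end{theo}

Holomorphy comes from the next lemma. We shall use the theorem of Poincar\'e and P\'olya \cite{Po}: if a real polynomial is positive on $[0,\infty)$, then its product with $(1+z)^N$ has strictly positive coefficients for large $N$.

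\begin{lem}\label{l2}
Let $\Phi$ be a real function on $\bigcup_{n\ge1}\B_n^\circ$ that is $C^1$ on each $\B_n^\circ$ and satisfies $\Phi(\mu*\mu')=\Phi(\mu)+\Phi(\mu')$. Then $\Phi(\mu)=\sum_i\varphi(p_i)$ for some function $\varphi$, holomorphic in $\Omega$ and real on $(0,1)$.
\end{lem}

\begin{pr}{Proof}
Regard $\Phi$ as a function of polynomials with positive coefficients, by setting $\Phi(G)=\Phi(G/G(1))$. A real rational function with no poles in $[0,\infty]$ can be written as $H/G$, where $G$ is such a polynomial and $\deg H\le\deg G$. Define
\[
\ell(H/G)=\frac{d}{d\epsilon}\Phi(G+\epsilon H)\Big|_{\epsilon=0}.
\]
If $H/G=H_1/G_1$, then $(G+\epsilon H)G_1=(G_1+\epsilon H_1)G$. So, by additivity, $\ell$ is well defined. It is linear, as one sees with a common denominator. Extend it complex-linearly, and put $\psi(p)=\ell\big((z-1)/B_p\big)$ for $p\in\Omega$. Then
\[
\frac{\psi(q)-\psi(p)}{q-p}=-\ell\left(\frac{(z-1)^2}{B_pB_q}\right).
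\]
Write the fraction on the right with denominator $B_pB_{\bar p}B_qB_{\bar q}(1+z)^N$. For a fixed large $N$, this has positive coefficients for all $q$ near $p$. Since $\Phi$ is $C^1$, the right side converges as $q\to p$. Hence $\psi$ is holomorphic, and it is real on $(0,1)$.

Let $\varphi$ be the primitive of $\psi$ on the simply connected domain $\Omega$ with $\varphi(1/2)=\Phi(B_{1/2})$. At a law with distinct parameters, $dG/G=\sum_i(z-1)B_{p_i}^{-1}dp_i$, and so $d\Phi=\sum_i\psi(p_i)dp_i$. Such laws are dense in $\B_n^\circ$, and $\sum_i\varphi(p_i)$ is a real-analytic function of $\mu$, being a contour integral. Thus $\Phi-\sum_i\varphi(p_i)$ is constant on $\B_n^\circ$. Its value at $B_{1/2}^n$ is zero.
\end{pr}

\begin{pr}{Proof of Theorem \ref{t2}}
Let $h\in{\cal H}$, $h\not\equiv0$, and define $f$ by $f(p/(1-p))=h(p)/(1-h(p))$. Parameters equal to $0$ or $1$ contribute Bernoulli factors to (\ref{Th}). The other parameters contribute a p.g.f., by Theorem \ref{t1}. Hence $T_h$ is a thinning. It is real-analytic on $\B_n^\circ$, since the sums $\sum_ih(p_i)^k$ are.

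The parameters vary continuously on $\B_n$, so continuity of $T_h$ is in doubt only when a parameter tends to $0$ or $1$. A p.g.f.\ of degree at most $n$ has no zero $w\ne0$ with $|\arg w|<\pi/n$. So the corresponding $y=-1/w$ stays in the sector $|\arg y|\le\pi-\pi/n$. Lindel\"of's theorem, applied to the bounded function $(\sqrt f-1)/(\sqrt f+1)$, shows that the limits $h(0+)$ and $h(1-)$ are attained within every such sector. Thus $T_h$ is smooth.

Conversely, let $T$ be a smooth thinning. The sum $S_k(\mu)=\sum_ip_i^k$ is additive, and it is a polynomial in the probabilities of $\mu$. By Lemma \ref{l2}, $S_k(T\mu)=\sum_i\varphi_k(p_i)$ on $\B_n^\circ$, with $\varphi_k$ holomorphic in $\Omega$ and independent of $n$. Put $h=\varphi_1$. Since $T\B_1\subset\B_1$, we have $\varphi_k=h^k$ on $(0,1)$, and hence on $\Omega$. Power sums determine the parameters, so $T$ is given by (\ref{Th}) on every $\B_n^\circ$.

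Each $p\in\Omega$ is a parameter of a law in some $\B_n^\circ$; take the p.g.f.\ $B_pB_{\bar p}B_{1/2}^N$. Therefore $h(\Omega)\subset\Omega\cup\{0,1\}$. Continuity on $\B_1$, together with $T\delta_0=\delta_0$, gives the two boundary conditions. By the open mapping theorem, $h\in{\cal H}$. Finally $T=T_h$ by continuity, and $h$ is determined by the action of $T$ on $\B_1$.
\end{pr}

\begin{rem}\rm
Binomial thinning is $h(p)=\alpha p$, and the exponential tilt $G(z)\mapsto G(\alpha z)/G(\alpha)$ is $h(p)=\alpha p/(1-p+\alpha p)$. If $T_h$ commutes with mixtures, then $h(p)=h(1)p$. So every smooth thinning other than the binomial ones depends nonlinearly on the law.
\end{rem}

\begin{rem}\rm
Differentiability cannot be dropped. Replacing each zero $w$ of $G$ by $-|w|$ gives a continuous thinning. It fixes all Bernoulli laws but is not the identity, so it is not of the form (\ref{Th}).
\end{rem}

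We turn to unbounded laws. Let $\Omega_1=\C\setminus[1,\infty)$.

\begin{theo}\label{t3}
The thinning $T_h$ extends to a weakly continuous, hence additive, map of all laws on $\Z_+$ if and only if $h$ extends holomorphically to $\Omega_1$. In that case:

\noindent{\rm(i)} unless $h\equiv0$, we have $h'>0$ on $(-\infty,0]$; in particular $h(\Omega_1)\subset\Omega_1$;

\noindent{\rm(ii)} for $0\le z<1$ there is a measurable $\xi_z:[0,1]\to[-1,1]$ such that
\begin{align}
\log B_{h(p)}(z)&=\int_0^1\xi_z(x)\frac{p}{B_p(x)}\,dx &&\text{for } p\in\Omega_1,\label{xi}\\
\log G_{T_h\mu}(z)&=\int_0^1\xi_z(x)\frac{G_\mu'(x)}{G_\mu(x)}\,dx &&\text{if } \mu(0)>0.\label{lin}
\end{align}
\end{theo}

\begin{pr}{Proof}
Suppose that the extension $T$ exists. A compound Poisson law has convolution roots of every order on $\Z_+$. So has its image, which is therefore compound Poisson. Let $\mu$ have $\log G_\mu=\sum_{k\ge1}\nu_k(z^k-1)$. Then $-\log (T\mu)(0)$ is a continuous additive function of $(\nu_k)\in\ell^1_+$, so it equals $\sum_kb_k\nu_k$ with $(b_k)$ bounded.

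For $0<y=p/(1-p)<1$ we have $\log B_p=\sum_k(-1)^{k-1}y^k(z^k-1)/k$, which makes $B_p$ a quotient of two compound Poisson p.g.f.'s. Hence
\[
-\log(1-h(p))=\sum_k(-1)^{k-1}b_ky^k/k.
\]
The right side is holomorphic for $|y|<1$, that is, for $\Re p<1/2$. So $h$ extends to $\Omega_1$.

Now let $h\not\equiv0$ be holomorphic in $\Omega_1$. Only real points are mapped into $(-\infty,0)$. A multiple zero at $0$ would give at least two arcs from $0$ on which $h<0$, and only one real direction is available. Thus $h'(0)>0$. Similarly, a critical point with a negative value would give at least four such arcs. So $h'$ cannot vanish as we move left from $0$, and (i) follows.

Put $w=1-1/p$, so that $p/B_p(x)=1/(x-w)$. As a function of $w$, the principal logarithm $\log(1-(1-z)h(p))$ is holomorphic off $[0,1]$. It is real on the rest of the real axis, vanishes at infinity, and has imaginary part bounded by $\pi$. The Poisson formula gives (\ref{xi}), where $\pi\xi_z(x)$ is the imaginary part at $w=x+i0$. Since $\Re\sqrt{1-h}>0$, the boundary values of $h$ are finite almost everywhere. Therefore $\xi_z\to0$ almost everywhere as $z\uparrow1$.

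Let bounded laws $\mu_n$ converge to a law $\mu$ on $\Z_+$, with p.g.f.'s $G_n$ and $G$. Let $m$ be the smallest point in the support of $\mu$. By Hurwitz's theorem, for large $n$ we can write $G_n=Q_nR_n$, where $Q_n\to z^m$ is the product of the $m$ factors $B_{p_i}$ whose zeros tend to $0$. If $m\ge1$, then for small $w\neq0$ with $|\arg w|\le\pi/(3m)$,
\[
\Re G_n(w)\ge\tfrac12\mu_n(m)|w|^m-|w|^{m+1}>0 .
\]
So these $m$ zeros avoid a fixed sector, and for them $h(p_i)\to h(1)$, again by Lindel\"of's theorem.

Moreover, $R_n'/R_n\to G'/G-m/x$ in $L^1(0,1)$. Near $0$ the convergence is uniform. Away from $0$ it follows from $\int_0^1|G_n'-G'|\le\sum_k|\mu_n(k)-\mu(k)|\to0$. Summing (\ref{xi}) over the parameters of $R_n$, we get
\[
G_{T_h\mu_n}(z)\to B_{h(1)}(z)^m\exp\int_0^1\xi_z(x)\Big(\frac{G'(x)}{G(x)}-\frac mx\Big)dx,\qquad 0\le z<1.
\]
The limit tends to $1$ as $z\uparrow1$, by dominated convergence. Hence $T_h\mu_n$ converges to a law that depends only on $\mu$. As $\B$ is dense, this gives the continuous extension, and also (\ref{lin}).
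\end{pr}

\begin{cor}\label{c1}
Let $T$ be a weakly continuous additive map of all laws on $\Z$ into themselves whose restriction to $\B$ is a smooth thinning. Then $T$ is the identity, or $T\mu=\delta_0$ for all $\mu$.
\end{cor}

\begin{pr}{Proof}
Let the restriction be $T_h$. Since $T\delta_1*T\delta_{-1}=\delta_0$, we have $h(1)\in\{0,1\}$.

If $h(1)=0$, then $T$ ignores integer shifts, and $X\mapsto T(-X)$ restricts to the smooth thinning with function $h(1-p)$. Theorem \ref{t3}, applied to both maps, shows that $h$ is entire and omits $(1,\infty)$. Thus $h\equiv0$.

If $h(1)=1$, then $T$ commutes with integer shifts, and $X\mapsto-T(-X)$ restricts to the smooth thinning with function $1-h(1-p)$. Now $h$ is entire and takes each negative value at most once. By Picard's theorem it is a polynomial, necessarily of degree one, so $h(p)=p$.

In both cases the claim follows, because the finitely supported laws are dense.
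\end{pr}

\section{Scalings and their stable laws}

\begin{defi}\label{d2}\rm
A {\it scaling} is a family $(T_\alpha)_{0<\alpha\le1}$ of weakly continuous maps of all laws on $\Z_+$, each restricting to a smooth thinning, such that $T_1$ is the identity, $T_\alpha T_\beta=T_{\alpha\beta}$, and $T_\alpha\mu\to\mu$ as $\alpha\uparrow1$ for $\mu\in\B_1^\circ$. We exclude the family in which every $T_\alpha$ is the identity. A law $\mu\ne\delta_0$ is {\it stable with exponent} $\gamma>0$ if $G_{T_\alpha\mu}=G_\mu^{\,\alpha^\gamma}$ on $(0,1]$ for all $\alpha$.
\end{defi}

A stable law satisfies $\mu=T_\alpha\mu*T_\beta\mu$ whenever $\alpha^\gamma+\beta^\gamma=1$, as in \cite{SvH}.

\begin{theo}\label{t4}
For a probability measure $\sigma$ on $[0,1]$, define $\kappa$ on $\Omega_1$ by
\begin{equation}\label{kap}
\frac{\kappa(p)}{\kappa'(p)}=p(1-p)\int\frac{\sigma(dx)}{B_p(x)},\qquad\kappa(0)=0,\quad\kappa'(0)=1.
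\end{equation}
Then $\kappa$ maps $\Omega_1$ conformally onto a domain starlike about $0$, and the functions $h_\alpha=\kappa^{-1}(\alpha\kappa)$ define a scaling $T_\alpha=T_{h_\alpha}$. After replacing $\alpha$ by a positive power of $\alpha$, every scaling is of this form, for a unique $\sigma$. Moreover, $T_\alpha\mu$ is stochastically nondecreasing in $\alpha$.
\end{theo}

\begin{pr}{Proof}
By Theorems \ref{t2} and \ref{t3}, a scaling gives a semigroup $(h_\alpha)$ of holomorphic self-maps of $\Omega_1$ that fix $0$. It is continuous, by Vitali's theorem, so its members are univalent \cite{BP}. We have $h_\alpha'(0)=\alpha^c$, and $c>0$ by Schwarz's lemma. Reparametrize so that $c=1$.

By Koenigs' linearization for semigroups \cite[Chapter 9]{BCD}, there is a unique univalent $\kappa$ with $\kappa(0)=0$, $\kappa'(0)=1$ and $\kappa\circ h_\alpha=\alpha\kappa$. Its image is starlike, and by uniqueness it is real on $(-\infty,1)$. Conversely, any such $\kappa$ gives univalent maps $h_\alpha$ that are real and increasing on $(-\infty,1)$ and non-real elsewhere. These belong to ${\cal H}$, and so define a scaling.

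It remains to describe these functions $\kappa$. The map $p=4\zeta/(1+\zeta)^2$ takes the unit disc onto $\Omega_1$. The function $F(\zeta)=\kappa(p)$ is univalent and starlike exactly when $\Re\big(F/(\zeta F')\big)>0$. When its coefficients are real, Herglotz's theorem turns this into
\[
\frac{F(\zeta)}{\zeta F'(\zeta)}=\int\frac{1-\zeta^2}{(1-\zeta)^2+4x\zeta}\,\sigma(dx)
\]
for a unique probability measure $\sigma$ on $[0,1]$. In the variable $p$ this is (\ref{kap}).

For the last assertion put $\alpha=e^{-t}$, so that $\partial_th_\alpha=-(\kappa/\kappa')(h_\alpha)$. By (\ref{kap}), $L=\log B_{h_\alpha(p)}$ satisfies the linear equation
\begin{equation}\label{ev}
\partial_tL(z)=(1-z)\int\frac{zL'(z)-xL'(x)}{z-x}\,\sigma(dx).
\end{equation}
So does the logarithm of the p.g.f.\ $G$ of $\mu_t=T_\alpha\mu$, when $\mu$ is bounded and $\mu(0)>0$. Multiply by $G(z)/(1-z)$ and compare coefficients. With $M(x)=xG'(x)/G(x)$, the result is
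\[
\partial_t\,\mu_t\{0,\ldots,k\}=\int\sum_{n>k}(n-M(x))\,x^{n-k-1}\mu_t(n)\,\sigma(dx).
\]
For $x>0$ the sum is nonnegative, since $M(x)$ is the mean of the law proportional to $x^n\mu_t(n)$. For $x=0$ it equals $(k+1)\mu_t(k+1)$. General $\mu$ follow by continuity.
\end{pr}

\begin{theo}\label{t5}
Consider the scaling given by {\rm(\ref{kap})}, and put $K(r)=-\kappa(-r)$ for $r>0$. Its stable laws are exactly the following, with $\theta>0$.

\noindent{\rm(i)} For $\gamma=1$, the Poisson laws.

\noindent{\rm(ii)} For those $\gamma\in(0,1)$ with $\int_1^\infty K(r)^{-\gamma}r^{-1}dr<\infty$, the laws with p.g.f.
\begin{equation}\label{st}
G(z)=\exp\left(-\theta\int_0^\infty\frac{1-z}{1+r(1-z)}\,K(r)^{-\gamma}dr\right).
\end{equation}

\noindent{\rm(iii)} Only when $\sigma=\delta_1$, and for $\gamma=2,3,\ldots$, the laws with p.g.f.\ $\exp(\theta(z^\gamma-1))$.
\end{theo}

We give some examples first. The law (\ref{st}) is compound Poisson, with L\'evy masses
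\[
\nu_n=\theta\int_0^1\rho^{n-1}K\big(\rho/(1-\rho)\big)^{-\gamma}d\rho,\qquad n\ge1.
\]
For $\sigma=\delta_x$ we get $\kappa(p)=p(1-p)^{-x}$. This is binomial thinning at $x=0$ and exponential tilting at $x=1$. For $x<1$, the mass $\nu_n$ is proportional to $\Gamma(n-\gamma)/\Gamma(n+1-\gamma x)$. At $x=0$ these are the laws of Steutel and van Harn. For $0<x<1$ the tail index of the jumps, $\gamma(1-x)$, differs from the exponent of stability. The scaling $h_\alpha(p)=1-(1-p)^\alpha$ has $K(r)=\log(1+r)$, so its only stable laws are Poisson.

\medskip
\begin{pr}{Proof of Theorem \ref{t5}}
Poisson laws are limits of binomial laws, and $h_\alpha'(0)=\alpha$. Hence they are stable with $\gamma=1$. The laws in (iii) are plainly stable under tilting.

In case (ii), $K$ increases from $0$ to $\infty$; let $r(u)$ be its inverse. By Tonelli's theorem,
\[
\log G(z)=-\theta\gamma\int_0^\infty\log B_{-r(u)}(z)\,u^{-\gamma-1}du.
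\]
By (\ref{xi}), (\ref{lin}) and Fubini's theorem, $T_\alpha$ replaces $-r(u)$ here by $h_\alpha(-r(u))=-r(\alpha u)$. This multiplies $\log G$ by $\alpha^\gamma$, so the law is stable.

Conversely, let $\mu$ be stable with exponent $\gamma$. It has convolution roots of every order on $\Z_+$, so $L=\log G_\mu=\sum_{n\ge1}\nu_n(z^n-1)$, with $\nu_n\ge0$ and $0<\sum\nu_n<\infty$. Write $\sigma_j=\int x^j\sigma(dx)$. We claim that
\begin{equation}\label{tail}
\gamma\sum_{l>k}\nu_l=\sum_{l>k}l\,\nu_l\,\sigma_{l-k-1},\qquad k=0,1,\ldots
\end{equation}
Let $L_{n,t}(z)=\sum_lP_t(n,l)(z^l-1)$, with $P_t\ge0$, be the logarithm of the image of $\exp(z^n-1)$ under $T_\alpha$, where $\alpha=e^{-t}$. By (\ref{xi}) and (\ref{lin}), for large $|w|$ and $p=1/(1-w)$,
\[
\log B_{h_\alpha(p)}(z)=-\sum_{n\ge1}L_{n,t}(z)\,w^{-n}/n .
\]
Hence $L_{n,t}$ is a polynomial of degree at most $n$, and it satisfies (\ref{ev}). In terms of coefficients,
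\[
\partial_t\sum_{l>k}P_t(n,l)=-\sum_{l>k}l\,P_t(n,l)\,\sigma_{l-k-1}.
\]
Stability means that $\sum_n\nu_nP_t(n,l)=e^{-\gamma t}\nu_l$. Integrate the last display in $t$, multiply by $\nu_n$ and sum over $n$. Tonelli's theorem gives (\ref{tail}).

Taking differences in (\ref{tail}), we find
\[
(k-\gamma)\nu_k=\sum_{l>k}l\,\nu_l\,(\sigma_{l-k-1}-\sigma_{l-k}),\qquad k\ge1.
\]
If $\sigma=\delta_1$, the right side vanishes and we are in case (i) or (iii). Otherwise $\sigma_0>\sigma_1$, so $\nu_{k+1}>0$ implies $(k-\gamma)\nu_k>0$. Descending to $k=1$, we see that either $\mu$ is Poisson and $\gamma=1$, or $\gamma<1$.

Assume now that $\gamma<1$. Multiplying (\ref{tail}) by $(1-z)z^k$ and summing gives
\[
-\gamma L(z)=(1-z)\int\frac{zL'(z)-xL'(x)}{z-x}\,\sigma(dx),\qquad|z|<1.
\]
Also $\int xL'(x)\sigma(dx)<\infty$, by (\ref{tail}) with $k=0$. The function $U(p)=L(1-1/p)$ is bounded and holomorphic for $\Re p>1/2$. On the connected set $W=\Omega_1\cap\{\Re p>1/2\}$ the last equation becomes
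\begin{equation}\label{ode}
\frac{\kappa}{\kappa'}\,U'+\gamma U=E,\qquad E(p)=-\int\frac{xL'(x)}{B_p(x)}\,\sigma(dx).
\end{equation}
The function $E$ is holomorphic in $\Omega_1$, and so is
\[
N(p)=\int_0^1\alpha^{\gamma-1}E(h_\alpha(p))\,d\alpha .
\]
Since $(\kappa/\kappa')\partial_ph_\alpha=\alpha\partial_\alpha h_\alpha$, integration by parts shows that $N$ solves (\ref{ode}). Consequently $U=N+c\kappa^{-\gamma}$ on $W$, with $c$ real. The right side is holomorphic in $\Omega$, so $U$ extends to $\C\setminus(-\infty,0]$, and
\[
\Im U(-r+i0)=-c\sin(\pi\gamma)K(r)^{-\gamma},\qquad r>0.
\]

We need a bound for this extension. On the line $\Re p=1/2$ we have $p(1-p)>0$, so $\Re(\kappa/\kappa')>0$ by (\ref{kap}). Therefore each $h_\alpha$ maps the half-plane $\Re p\le1/2$ into itself. There $|B_p(x)|\ge1/2$, so $E$ and $N$ are bounded on it. By univalence, $|\kappa|$ is bounded below outside each neighbourhood of $0$. Hence $U$ is bounded for $|p|\ge1$ and is $O(|p|^{-\gamma})$ at $0$.

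Cauchy's formula for $(U(p)-U(1))/(p-1)$, on a keyhole contour, now gives
\[
U(p)-U(1)=\theta\int_0^\infty\Big(\frac1{1+r}-\frac1{p+r}\Big)K(r)^{-\gamma}dr,\qquad\theta=-\frac{c\sin(\pi\gamma)}{\pi}.
\]
As $p\to+\infty$, the left side tends to $\sum\nu_n\in(0,\infty)$. By monotone convergence, $\theta>0$, the integral in (ii) is finite, and $U(p)=-\theta\int_0^\infty(p+r)^{-1}K(r)^{-\gamma}dr$. This is (\ref{st}).
\end{pr}

\section{The ${\cal CC}$ family as a scale family}\label{s5}

Corollary \ref{c1} suggests restricting the class of two-sided laws. Let ${\cal C}$ be the set of laws on $\Z$ whose ch.f.\ $\phi$ is real, positive and convex on $[0,2\pi]$. It contains ${\cal CC}$. For $\mu\in{\cal C}$ and $0<\alpha\le1$, define $\alpha\diamond\mu$ by the ch.f.
\begin{equation}\label{dia}
\frac{\phi(\pi+\alpha(t-\pi))}{\phi(\pi-\alpha\pi)},\qquad0\le t\le2\pi.
\end{equation}
With $z=e^{it}$ this is the substitution $-z\mapsto(-z)^\alpha$. So it again comes from a self-map of $\Sigma$, now applied to the argument of the generating function instead of its zeros. It is not a thinning in the sense of Definition \ref{d1}, but stability can be defined as before, using ch.f.'s.

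\begin{theo}\label{t6}
{\rm(i)} The class ${\cal C}$ is closed under convolution, and the maps $\mu\mapsto\alpha\diamond\mu$ form a semigroup of additive maps of ${\cal C}$ into itself. They satisfy $\alpha\diamond f_\lambda=f_{\alpha\lambda}$.

\noindent{\rm(ii)} The stable laws in ${\cal C}$ are those with ch.f.\ $\exp\big(\theta(|t-\pi|^\gamma-\pi^\gamma)\big)$ on $[0,2\pi]$, where $\theta>0$ and $\gamma\ge1$.

\noindent{\rm(iii)} Let $\mu\in{\cal C}$, and suppose that $\phi(\pi+s)/\phi(\pi)=1+\theta^2s^2/2+o(s^2)$ as $s\to0$. Then $n^{-1/2}\diamond\mu^{*n}$ converges to the law with ch.f.\ $\exp(-\theta^2t(2\pi-t)/2)$, $0\le t\le2\pi$.
\end{theo}

\begin{pr}{Proof}
Consider the continuous positive convex functions on $[0,2\pi]$ that are symmetric about $\pi$ and equal to $1$ at $0$. Their Fourier coefficients are nonnegative (P\'olya's criterion), so they are exactly the ch.f.'s of ${\cal C}$. They all decrease on $[0,\pi]$, so the class is closed under products. It is also closed under (\ref{dia}). The rest of (i) is read from (\ref{dia}) and (\ref{cc}).

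Put $u(s)=\log(\phi(\pi+s)/\phi(\pi))$. Stability says that $u(\alpha s)-u(\alpha\pi)=\alpha^\gamma(u(s)-u(\pi))$. Taking $s=0$, we see that this holds exactly when $u(s)=\theta|s|^\gamma$. A non-constant $e^u$ of this form is convex exactly when $\theta>0$ and $\gamma\ge1$. This proves (ii).

In (iii), the logarithm of the ch.f.\ is $nu((t-\pi)/\sqrt n)-nu(\pi/\sqrt n)$, which tends to $\theta^2((t-\pi)^2-\pi^2)/2$.
\end{pr}

Thus no $f_\lambda$ with $\lambda>0$ is stable for this operation, but each is attracted to a stable law with exponent $2$. The case $\mu=f_\theta$ of (iii) is contained in \cite[Theorem 6]{Pa}, and the rate $\lambda_n\sim\theta/\sqrt n$ found there is the usual normalization of the central limit theorem.

\end{document}
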